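# Global optimality of REINFORCE in deep signaling chains, and its loss under variance reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study softmax policy gradient in signaling chains, where one of $n$ equally likely symbols is passed through $D$ agents, who are all rewarded if the last one reproduces it. When every agent has $n$ symbols, we prove that plain REINFORCE learns perfect transmission almost surely, at every depth, for every constant learning rate and from every initialization. We further prove that the sampling noise is essential. For $n\ge3$ and even $D\ge 2n$, exact gradient ascent converges to a suboptimal protocol from an open set of initializations. For $n=3$ and the same depths, leave-one-out and group-relative baselines fail with positive probability from every initialization, whatever the group size.

## 1. Introduction

Many learning systems pass discrete symbols between their parts: agents exchange messages, controllers write to a memory, and networks sample hidden units. The symbols have no meaning at the start, and the only feedback is a final reward. Williams introduced REINFORCE to train such networks of stochastic units, and pointed out that it lacked a convergence theory [19].

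Such a theory now exists for a single agent that observes the state [1, 12, 14]. It does not extend to learned messages, because what one unit should do depends on a code that the others are still learning. The standard model of this difficulty is the signaling game of Lewis [9], which has suboptimal equilibria in which several states share a message. Skyrms asked which simple mechanisms guarantee that signaling emerges (see [7, Question 1.3]), and extended the game to chains and networks of agents [17]. Depth makes the question harder. To open a new line of communication, all agents along it must explore in the same round, while each of them explores less and less over time.

**Contributions.** We determine whether policy gradient can be trapped in signaling chains of large depth, with equally likely states. The answer depends on the gradient estimator.

- REINFORCE without a baseline converges almost surely to perfect transmission at every depth. The result also covers multi-token messages and teams of senders.
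- Exact gradient ascent on the same objective has suboptimal attractors once the depth is about twice the number of symbols.
- Leave-one-out and group-relative baselines are also trapped with positive probability. The leave-one-out update has the same expectation as REINFORCE, so two unbiased estimators of one gradient have different limits.

**Related Works.** For two agents, urn reinforcement learns to signal with two equally likely states [2], but fails with positive probability in larger games [7]. The replicator dynamics also has stable suboptimal equilibria [13]. Forgetting helps [4], and a specially designed sequential rule converges in two-agent games [16]. For exact softmax gradient play in potential games, [20] proves convergence to Nash equilibria, which need not be optimal. We know of no earlier global optimality theorem for policy gradient in chains with relays.

REINFORCE converges with any constant learning rate in bandits [12] and finite-horizon MDPs [14]. We use the observation of [10, 12] that a softmax unit commits only slowly. For *natural* policy gradient, the baseline is known to affect the limit [5], and a suitable baseline restores convergence [11]. The effect found here goes in the opposite direction. Our negative results use the expansion of the logits as $v\log t$ plus a remainder, due to Soudry et al. [18] for logistic regression.

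## 2. Signaling chains and policy gradients

A *chain* has agents $l=0,\dots,D-1$ and alphabets of sizes $n_0,\dots,n_D\ge2$, with $n_0=n_D=n$. It is *square* if all $n_l=n$. For each input symbol $j$, agent $l$ has a *node* $i=(l,j)$ with logits $\theta_i\in\mathbb R^{n_{l+1}}$ and policy $\pi_i=\mathrm{softmax}(\theta_i)$. The possible outputs of a node are its *arms*.

In each round a state $s_0$ is drawn uniformly, and a path is sampled by $s_{l+1}\sim\pi_{(l,s_l)}$. The reward is $r=\mathbf 1\{s_D=s_0\}$, and $J(\theta)=\mathbb E\,r$ is the success probability. The *score* $S$ of a path is the gradient of its log-probability. It equals $e_j-\pi_i$ at a node $i$ where the path uses arm $j$, and vanishes at nodes off the path.

For a constant $\eta>0$ we compare three updates:
$$\theta\leftarrow\theta+\eta\,rS\qquad\text{(REINFORCE)},\tag{1}$$
$$\theta\leftarrow\theta+\eta\nabla J(\theta)\qquad\text{(exact gradient)},\tag{2}$$
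$$\theta\leftarrow\theta+\sum_{k=1}^G A_kS_k\qquad\text{(group baseline)}.\tag{3}$$

In (3), $G\ge2$ independent paths are sampled from the same state. The group is *mixed* if the number $j$ of successes satisfies $0<j<G$. In a mixed group, $A_k=\omega_j/j$ for a success and $A_k=-\omega_j/(G-j)$ for a failure, where $\omega_j=\omega_{G-j}>0$ are fixed. Other groups produce no update.

The choice $\omega_j=\eta j(G-j)/(G(G-1))$ is the leave-one-out estimator [8], whose mean is $\eta\nabla J$, as for (1). The choice $\omega_j\propto\sqrt{j(G-j)}$ is the on-policy group-relative update [15] without a penalty term.

All three updates preserve the sum of the logits at each node, and we normalize this sum to zero. We write $J_t$ for the success probability after $t$ updates.

## 3. Simplified setting: three symbols

This section is informal. It describes the mechanism for a square chain with $n=3$ and even $D\ge6$.

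**Statics.** Let every agent copy symbols 1 and 2, which gives two working *lines*. Let the *spare* node $(l,3)$ output 1 for even $l$ and 2 for odd $l$. This protocol has value $2/3$. It is not a local maximum over policies: if every spare node outputs 3 with probability $\delta$, the value increases by $\delta^D/3$.

Each spare node offers a harmless *detour* to the line it points to. Taking the detour causes an error only if the spare node then uses a wrong arm.

**Dynamics.** The exact gradient drives each source of error to order $1/t$. For an error through a spare node, it assigns probability $t^{-3/4}$ to the detour and $t^{-1/4}$ to the wrong arm. The missing third line then has probability $t^{-D/4}$, which is summable.

Under REINFORCE, a rewarded detour raises its own logit by about $\eta$, and every ordinary success lowers it slightly. This logit therefore behaves like a random walk. With probability bounded below, all detours stay almost unused during a window $[t,t^B]$. The spare nodes then almost stop learning, so the third line keeps probability at least $t^{-C}$, with $C$ independent of $B$. For large $B$ it is found.

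A group baseline removes this random walk, because a group in which every sample succeeds produces no update.

## 4. Results in the general setting

### 4.1 Assumptions

The positive result uses only the way successful paths overlap. A *route system* consists of finitely many softmax nodes and a family of *routes*. A route $\gamma$ is a nonempty set of nodes with a chosen arm $\gamma(i)$ at each of them. Put
$$x_\gamma=\prod_{i\in\gamma}\pi_i(\gamma(i)),\qquad J=\frac1n\sum_\gamma x_\gamma,$$
where $n$ is a constant such that $J\le1$. In each round at most one route *fires*, and $\gamma$ does so with probability $x_\gamma/n$. Update (1) then adds $\eta(e_{\gamma(i)}-\pi_i)$ to $\theta_i$ for every $i\in\gamma$. In a chain, the routes are the successful paths.

A *packing* $R$ is a set of pairwise node-disjoint routes. Its *side arms* are the arms at nodes of $R$ that $R$ does not use.

**Assumption 1.**

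a) *Exclusivity:* two distinct routes with a common node use different arms at some common node.

b) *No blocking:* all inclusion-maximal packings have the same size $\kappa$.

c) *Rigidity:* if $R$ is a maximal packing, every route outside $R$ uses at least two side arms of $R$.

Draw one arm independently from each $\pi_i$. By a), the routes whose arms are all drawn form a packing. Hence a) and b) give $\sup J=\kappa/n$. We check in Section 5 that every chain satisfies a) and b), and that square chains satisfy c).

### 4.2 Optimality

**Theorem 1.** *Run (1) on a route system, with any $\eta>0$ and any initial logits. Under Assumption 1 a) and b), $\limsup_t J_t=\kappa/n$ almost surely. If c) also holds, then almost surely*
$$\kappa/n-J_t=O(1/t),$$
*with a random constant. In particular, $J_t\to1$ almost surely in every square chain.*

The proof adds one route at a time. Lemma B.1 shows that a nearly deterministic packing persists for a long window, with probability bounded below, while its side arms are rarely used. Lemma B.2 shows that the remaining nodes establish a further route within that window. The probability bounds do not depend on the starting point, so a zero–one law applies.

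### 4.3 Suboptimal attractors

**Theorem 2.** *Consider a square chain with $n\ge3$ and $D\ge2n-1$, with $D$ even if $n=3$. For every $\eta>0$ there is a nonempty open set of initial logits from which (2) satisfies $J_t\to1-1/n$.*

Thus exact gradient ascent fails with positive probability under any nondegenerate Gaussian initialization. For group baselines, no choice of initialization removes the risk.

**Theorem 3.** *Consider a square chain with $n=3$ and even $D\ge6$. For every $G\ge2$, all weights $\omega_j=\omega_{G-j}>0$ and all initial logits, (3) satisfies $J_t\to2/3$ with positive probability.*

Both proofs follow the ray described in Section 3. In Theorem 3 some noise survives, because states 1 and 3 compete for the output at the end of line 1. We show that this noise does not open the missing line.

## 5. Examples

**(a) Chains.** Identify layer $D$ with layer 0, so that routes are cycles of length $D$. Two distinct cycles through one node must part at a common node, which gives a). A packing with fewer than $\min_l n_l$ routes leaves a node unused in every layer, and these nodes form a route. This gives b), with $\kappa=\min_l n_l$.

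In a square chain, a maximal packing covers all nodes. Any other route must leave one of its cycles and later return to it, which gives c).

**(b) Words.** Let agents emit words of a fixed length, with $n$ possible words in each layer. Tokens may be sampled autoregressively, with one node for each input and prefix. They may also be sampled by independent senders, with one node for each input and position, as in [3]. Two routes with the same input and different output words disagree at the node of their first differing token. The arguments in (a) then apply, and $J_t\to1$ almost surely.

**(c) Memory.** An agent that sees a cue and must carry it for $D$ steps in an $n$-state memory, using time-dependent tables, is a square chain. All three theorems therefore apply to this single-agent partially observed problem.

## 6. Conclusions and future work

With three symbols and six agents, REINFORCE always learns to communicate, while its mean dynamics and its leave-one-out variant can fail. The useful noise lies along directions in which the reward is almost flat, and variance reduction removes it.

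Our results concern tabular policies and equally likely states, and they are asymptotic. They give neither a useful bound on the escape time nor the size of the failure probabilities. For unequal alphabets we prove only the statement about the upper limit. Convergence in that case, unequal state probabilities, and the smallest depth at which exact gradients fail remain open.

## Appendix A. Preliminary estimates

Constants $c,C>0$ depend only on the system and the update rule unless stated otherwise, and $\asymp$ denotes equality up to such constants. We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm, $N$ for the number of nodes, and $d$ for the largest number of arms at a node.

For (1) and (3), we play the rounds at the jumps of a Poisson process of rate $n$. This does not affect the theorems. Under (1), route $\gamma$ now fires at rate $x_\gamma$.

We will sometimes suppress a class of updates. Let $\tilde{\mathbb E}$ refer to the resulting process, and let $H$ be the total rate of the suppressed updates, integrated over all time. By Poisson thinning, for every event $F$ of trajectories,
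$$\mathbb P(F\text{ holds and no update in the class occurs})=\tilde{\mathbb E}[e^{-H}\mathbf 1_F].\tag{A.1}$$

**Lemma A.1.** *Under (1), the following hold at each node $i$.*

1. *After $k$ updates, $\|\theta_i\|\le C(1+\|\theta_i(0)\|+\log(1+k))$, where $\theta_i(0)$ is the initial logit vector.*
2. *An update on arm $j$ decreases $1/\pi_i(j)$ and all ratios $\pi_i(j')/\pi_i(j)$, $j'\ne j$. If $\pi_i(j)\le1-1/(2N)$, it multiplies each of them by at most $1-c$.*
3. *That update increases the odds $\pi_i(j)/(1-\pi_i(j))$ by at least $\eta\pi_i(j)$.*

*Proof.* Since the logits sum to zero, $Z_i=\sum_je^{\theta_i(j)}\ge1$. Any update increases $e^{-\theta_i(j)}$ by at most
$$e^{-\theta_i(j)}(e^{\eta\pi_i(j)}-1)\le e^\eta/Z_i\le e^\eta.$$
This bounds the logits below, and their zero sum bounds them above.

An update on $j$ increases $\theta_i(j)-\theta_i(j')$ by at least $\eta(1-\pi_i(j))$. This gives part 2, since $1/\pi_i(j)=1+\sum_{j'\ne j}\pi_i(j')/\pi_i(j)$. It also multiplies the odds by at least $1+\eta(1-\pi_i(j))$, which gives part 3. ∎

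Under Assumption 1 a), the routes through a given node correspond to disjoint events when one arm is drawn at each node. Hence, for each arm $\alpha=(i,j)$, writing $\pi_\alpha=\pi_i(j)$,
$$\sum_{\gamma\text{ uses }\alpha}x_\gamma\le\pi_\alpha.\tag{A.2}$$
In particular, every node is updated at rate at most 1.

## Appendix B. Proofs of optimality

Assumption 1 a) holds throughout. For a packing $R$, let $\varepsilon_R$ be the largest probability of a side arm, with $\varepsilon_\emptyset=0$. Every route outside $R$ is either *free*, meaning disjoint from $R$, or *interfering*, meaning that it uses a side arm. Nodes outside $R$ are also called free.

**Lemma B.1.** *For all $A,B>0$ there are $A',c_0>0$ such that the following holds for large $\ell$. If initially $\varepsilon_R\le e^{-\ell}$ and $\|\theta\|\le A\ell$, then with probability at least $c_0$,*
$$\varepsilon_R\le e^{-\ell/2}\quad\text{and}\quad\|\theta\|\le A'\ell\qquad\text{on }[0,e^{B\ell}],$$
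*and at most $\ell^3$ interfering firings occur in this interval.*

*Proof.* Put $T=e^{B\ell}$. By Lemma A.1, there is $A'\ge A$ such that $\|\theta\|\le A'\ell$ on $[0,T]$ with probability $1-o(1)$. Set $\delta=1/(4d\eta)$ and $C_1=2A'/\eta+\delta+1$.

We construct the process by random time changes [6, Ch. 6]. Give each side arm $\alpha$ an independent unit Poisson process $P_\alpha$, and put $\Lambda_\alpha(t)=\int_0^t\pi_\alpha$. At a jump of $P_\alpha(\Lambda_\alpha(t))$, fire at most one of the routes whose only side arm is $\alpha$, choosing $\gamma$ with probability $x_\gamma/\pi_\alpha$. This is possible by (A.2). All other routes have their own clocks.

Consider the event
$$\mathcal G=\{P_\alpha(y)-y\le\delta\ell-y/\ell\ \text{ for all }y\le C_1\ell^2\text{ and all side arms }\alpha\}.$$
Brownian motion stays below the line $s\mapsto\delta-s$ on $[0,C_1]$ with positive probability. By Donsker's theorem and independence, $\mathbb P(\mathcal G)\ge2c_0$ for some $c_0>0$ and all large $\ell$.

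Let $\sigma$ be the first time at which $\varepsilon_R>e^{-\ell/2}$, or some $\Lambda_\alpha$ equals $C_1\ell^2$, or $t=T$. Then
$$\int_0^\sigma\varepsilon_R^2\,dt\le CC_1\ell^2e^{-\ell/2}=o(1).$$
So with probability $1-o(1)$, no route using two or more side arms fires by time $\sigma$.

Let $\alpha$ be a side arm at node $i$. Let $\hat\Lambda_\alpha(t)$ be the sum of the values of $\pi_\alpha$ just before the updates of $i$ up to time $t$. Node $i$ is updated at a rate in $[1-C\varepsilon_R,1]$. Both the absolute drift and the predictable quadratic variation of $\hat\Lambda_\alpha-\Lambda_\alpha$ are therefore at most $C\int\varepsilon_R^2$. By Doob's inequality, $|\hat\Lambda_\alpha-\Lambda_\alpha|\le1$ on $[0,\sigma]$ with probability $1-o(1)$.

All these events hold together with probability at least $c_0$. In that case, for $t\le\sigma$,
$$\theta_\alpha(t)-\theta_\alpha(0)\le\eta\big(P_\alpha(\Lambda_\alpha(t))-\hat\Lambda_\alpha(t)\big)\le\eta\big(\delta\ell+1-\Lambda_\alpha(t)/\ell\big).$$
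The left side is at least $-2A'\ell$, so $\Lambda_\alpha(\sigma)<C_1\ell^2$.

Moreover, each side logit has risen by at most $\eta(\delta\ell+1)$. By the zero sum, the logit of the arm used by $R$ has fallen by at most $d-1$ times this amount. Thus
$$\varepsilon_R\le2e^{-\ell}e^{d\eta(\delta\ell+1)}<e^{-\ell/2}\qquad\text{on }[0,\sigma].$$
Hence $\sigma=T$. There are at most $\sum_\alpha P_\alpha(C_1\ell^2)\le\ell^3$ interfering firings. ∎

**Lemma B.2.** *For every $A>0$ there are $A',c_1>0$ such that the following holds for large $\ell$. Let $R$ be a packing that is not maximal, and suppose that initially $\varepsilon_R\le e^{-\ell}$ and $\|\theta\|\le A\ell$. With probability at least $c_1$, the process reaches a point where $\|\theta\|\le A'\ell$ and $\varepsilon_{R\cup\{\gamma\}}\le e^{-\ell/2}$ for some free route $\gamma$.*

*Proof.* We divide the trajectory into attempts.

*One attempt.* Suppose the logits of free nodes are bounded by $\ell^2$. Choose a free route $\gamma$ with the largest $x_\gamma$. Let $k_0$ be the number of consecutive firings of $\gamma$ needed to make $\pi_i(\gamma(i))>1-1/(2N)$ at all its nodes. Let $k_1$ be the number needed to make $\varepsilon_{\{\gamma\}}\le e^{-\ell}$. Lemma A.1 gives $k_0\le C\ell^2$ and $k_0\le k_1\le Ce^\ell$.

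The attempt ends at the first of the following events:

- *success*, when $\gamma$ has fired $k_1$ times;
- *interruption*, when an interfering route fires;
- *failure*, when another free route fires and either meets $\gamma$ or precedes the $k_0$-th firing of $\gamma$.

Fix a free route $\gamma'\ne\gamma$. Let $I$ be the set of nodes $i\in\gamma$ at which $\gamma'$ does not use $\gamma(i)$. Shared arms cancel, so
$$\frac{x_{\gamma'}}{x_\gamma}=\prod_{i\in\gamma'\setminus\gamma}\pi_i(\gamma'(i))\prod_{i\in I\cap\gamma'}\frac{\pi_i(\gamma'(i))}{\pi_i(\gamma(i))}\prod_{i\in I\setminus\gamma'}\frac1{\pi_i(\gamma(i))}.$$
This ratio starts at most 1. By Lemma A.1 it decays geometrically in the number $k$ of firings of $\gamma$, until the first index $k'\le k_0$ at which $\pi_i(\gamma(i))>1-1/(2N)$ for all $i\in I$.

If $\gamma'$ is disjoint from $\gamma$, then $k'=k_0$, and $\gamma'$ can no longer cause a failure. Otherwise $I\cap\gamma'\ne\emptyset$ by exclusivity. Part 3 of Lemma A.1 then bounds the ratio by $C/(1+k-k')$ for $k\ge k'$, whatever happens at nodes outside $\gamma$.

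After $k$ firings, the failure rate is therefore at most $r_kx_\gamma$, for numbers $r_k$ determined at the start and satisfying $\sum_{k<k_1}r_k\le C_2\ell$. The attempt ends in success or interruption with probability at least
$$\prod_{k<k_1}(1+r_k)^{-1}\ge e^{-C_2\ell}.$$
Since $x_\gamma\ge1/2$ after $k_0$ firings, the expected number of free firings during the attempt is at most $Ce^\ell$.

*Repeated attempts.* Repeat attempts, stopping as soon as one succeeds, or the number of interruptions exceeds $\ell^3$, or the number of free firings exceeds $L=e^{(C_2+3)\ell}$. Until then, Lemma A.1 bounds the free logits by $C(A+C_2+3)\ell\le\ell^2$, so the preceding estimates apply.

The expected number of attempts is at most $(\ell^3+2)e^{C_2\ell}$. The expected number of free firings is thus $o(L)$, and the third way of stopping has probability $o(1)$.

The same bound on the logits shows that each free route has rate at least $e^{-C_3\ell}$, where $C_3$ depends on $A$. The expected duration of the procedure is at most $(L+1)e^{C_3\ell}$. Set $B=C_2+C_3+4$. With probability $1-o(1)$, by time $e^{B\ell}$ there has been either a success or more than $\ell^3$ interruptions. Intersecting with the event of Lemma B.1 proves the claim with $c_1=c_0/2$. ∎

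**Proof of Theorem 1.** Start from any $\theta$, and take $R=\emptyset$, $A=1$ and a large $\ell\ge\|\theta\|$. Apply Lemma B.2 at most $N$ times, each time replacing $(\ell,A)$ by $(\ell/2,2A')$. It follows that, for every $\ell_*$, the process visits
$$\{\varepsilon_R\le e^{-\ell_*}\text{ for some maximal packing }R\}$$
with probability at least $c>0$, where $c$ is independent of $\theta$ and $\ell_*$. By the Markov property and Lévy's zero–one law, this set is almost surely visited at arbitrarily late times. Under b), this gives $\limsup J_t=\kappa/n$.

Assume c), and start in this set. Suppress all routes outside $R$. Each $\gamma\in R$ fires at rate at least $1/2$, and after $k$ firings its side arms have probability at most $C/(e^{\ell_*}+k)$. The suppressed routes have total rate at most $C\varepsilon_R^2$, so
$$\tilde{\mathbb E}H\le C\sum_{k\ge0}(e^{\ell_*}+k)^{-2}\le\tfrac12$$
for large $\ell_*$. In the suppressed process, $\varepsilon_R=O(1/t)$ almost surely.

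By (A.1), the event $\{\kappa/n-J_t=O(1/t)\}$ has probability at least $c/2$ from every starting point. It is invariant under time shifts, so Lévy's zero–one law gives it probability one. ∎

## Appendix C. Proofs of suboptimality

### C.1 A reference protocol

Index the layers modulo $D$. Under the hypotheses of Theorem 2, we can choose $q_l\in\{1,\dots,n-1\}$ with $q_l\ne q_{l+1}$ for every $l$.

A *profile* $b$ chooses one arm at every node, and $J(b)$ is its success probability. Define
$$b^*(l,j)=j\quad(j<n),\qquad b^*(l,n)=q_l.$$
This profile has $n-1$ lines, and value $J^*=1-1/n$. In this appendix, a *side arm* is any arm not chosen by $b^*$.

Put $\beta=1/(2(n-1))$ and assign the following *costs* to side arms:

- each side arm at a spare node $(l,n)$ costs $\beta$;
- the *detour*, which is arm $n$ at node $(l,q_{l+1})$, costs $1-\beta$;
- every other side arm is a *unit arm* and costs 1.

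The cost of a profile is the sum of the costs of its side arms. It is a multiple of $\beta$.

Let $\mathcal B$ be the set of *patterns*. These are the profiles whose side arms consist either of one unit arm, or of a detour in layer $l$ together with one side arm at $(l+1,n)$. Finally, put $z_b=\sum_i(e_{i,b^*(i)}-e_{i,b(i)})$.

**Lemma C.1.** *If $b\in\mathcal B$, then $J(b)=J^*-1/n$. Every other profile of cost at most 1 has value $J^*$. Moreover, there are $\lambda_b>0$ such that $v=\sum_{b\in\mathcal B}\lambda_bz_b$ satisfies $\langle z_b,v\rangle=\mathrm{cost}(b)$ for every profile $b$.*

*Proof.* A profile with value above $J^*$ has $n$ routes, so every layer is a bijection. It differs from $b^*$ in every layer and costs at least $D\beta>1$.

A profile of cost at most 1 has only spare side arms, or one unit arm, or one detour and at most one spare side arm. In the first case all lines survive. A unit arm diverts its line permanently into another line, which destroys one route and creates none. A detour from line $j=q_{l+1}$ returns to that line unless $(l+1,n)$ uses a side arm. If it does, the line is again diverted, because $q_{l+2}\ne j$. This proves the first two claims.

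Give each two-arm pattern weight $\beta/n$. Give a unit arm weight $2\beta-\beta/n$ if its node has a detour, and $1/n$ otherwise. At a fixed node, let $\mu_j$ be the total weight of the patterns using side arm $j$. The gap in $v$ between the reference arm and arm $j$ is $\mu_j+\sum_{j'}\mu_{j'}$.

This gap is $\beta$ at a spare node, and 1 at a line node without a detour. At a node with a detour, the detour has weight $(n-1)\beta/n$ and
$$\sum_{j'}\mu_{j'}=\beta/n+2(n-2)\beta.$$
The gaps are then $2(n-1)\beta=1$ for unit arms and $(2n-3)\beta=1-\beta$ for the detour. ∎

### C.2 Proof of Theorem 2

When arms are drawn independently, profile $b$ has probability $\pi^b\propto e^{-\langle z_b,\theta\rangle}$. Therefore
$$\nabla J=\sum_b(J^*-J(b))\,\pi^b\Big(z_b-\sum_{b'}\pi^{b'}z_{b'}\Big).$$
Number the iterates starting from a large integer $t_0$, and write $\theta_t=v\log t+w_t$. For $w_t$ in a fixed bounded set,
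$$\pi^b=t^{-\mathrm{cost}(b)}e^{-\langle z_b,w_t\rangle}(1+O(t^{-\beta})).$$
Lemma C.1 then gives
$$w_{t+1}=w_t-t^{-1}\nabla\Phi(w_t)+O(t^{-1-\beta}),\qquad\Phi(w)=\sum_{b\in\mathcal B}\Big(\frac\eta ne^{-\langle z_b,w\rangle}+\lambda_b\langle z_b,w\rangle\Big).$$

Each summand is a convex, coercive function of $\langle z_b,w\rangle$, so $\Phi$ has a minimizer $w^*$. By convexity, as long as $|w_t-w^*|\le1$,
$$|w_{t+1}-w^*|^2\le|w_t-w^*|^2+Ct^{-1-\beta}.$$
Choose $t_0$ so that these errors sum to less than $1/2$. If $|w_{t_0}-w^*|<1/2$, then $|w_t-w^*|\le1$ for all $t\ge t_0$. All side arms have positive cost, so the policies converge to $b^*$ and $J_t\to J^*$. ∎

### C.3 Proof of Theorem 3

Here $\beta=1/4$, with $q_l=1$ for even $l$ and $q_l=2$ for odd $l$. Call $(0,1)$ and $(0,3)$ the *sources*, $(D-1,1)$ the *shared node*, and all other nodes *inner*. Let $\mathcal B'$ consist of the patterns whose side arms are at inner nodes. On those nodes, $v=\sum_{\mathcal B'}\lambda_bz_b$.

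For $s\in\{1,3\}$, let $\epsilon_s$ be the total probability of the side arms at $(0,s)$. Let $\xi_j$ and $\rho_j$ be the logits and probabilities at the shared node. Put $u=\log t$, let $w$ be the inner part of $\theta-uv$, and set $y_b=\langle z_b,w\rangle$. Define
$$m=\rho_1\rho_3+\rho_1\epsilon_1+\rho_3\epsilon_3+\rho_2,$$
$$K(t)=\int_{t_0}^t\rho_1\rho_3\,dt',\qquad W(t)=\int_{t_0}^t\sum_{b\in\mathcal B'}e^{-y_b}\frac{dt'}{t'}.$$

**Step 1: reaching the ray.** Fix a node and two of its arms $j\ne k$. With positive probability, a group consists of $G-1$ identical successes using $j$, and one failure that agrees with them up to this node and uses $k$. The update adds $\omega_{G-1}(e_j-e_k)$ at this node, and otherwise changes only later layers.

Treating the layers in order, we can reach any target logits within a distance $C$, with positive probability. We may therefore start at a large time $t_0$, with $\theta=v\log t_0+O(1)$.

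**Step 2: three kinds of update.** The *cost of a group* is the total cost of the side arms that its samples use at inner nodes, counted with multiplicity. A mixed group is:

- an *end event* if its cost is zero;
- a *pattern event* $b\in\mathcal B'$ if no sample uses a source side arm, one sample fails using exactly the inner side arms of $b$, and the others succeed at cost zero;
- *exceptional* otherwise.

We suppress exceptional updates. By (A.1), it suffices to show that, with positive probability, $J_t\to2/3$ and their rate is integrable.

In an end event the state is $s\in\{1,3\}$. Each sample either reaches the shared node, or uses a source side arm and fails along line 2. End events have total rate at most $Cm$.

Since $\sum_kA_k=0$, a source changes only in end events where one of its side arms is used. Its side logits then do not increase, and its reference logit rises. Its odds $h_s=(1-\epsilon_s)/\epsilon_s$ are multiplied by a factor in $[1+c,C]$.

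Let $\Sigma$ be $-\xi_2(t_0)$ plus the sum of $|A_k|$ over all samples, in end events so far, that output 2 at the shared node. Put $h_2=e^{3\Sigma/2}$. Its jump factors also lie in $[1+c,C]$. Initially $ct_0^{1/4}\le h_j\le Ct_0$ for $j=1,2,3$.

Let $\zeta$ be the first time at which one of the following fails:
$$|w|\le u^{3/4},\qquad|\xi_2+\Sigma|\le1,\qquad\int_{t_0}^tm\le u^4.\tag{C.1}$$
All estimates below are for the process stopped at $\zeta$, and $o(1)$ refers to $t_0\to\infty$.

Before $\zeta$, an inner side arm of cost $g$ has probability at most $t^{-0.9g}$. The zero sum of the logits gives
$$\rho_2=e^{3\xi_2/2}\sqrt{\rho_1\rho_3}\asymp\sqrt{\rho_1\rho_3}/h_2.\tag{C.2}$$
In particular $\epsilon_1,\epsilon_3,\rho_2\le1/10$. The last bound in (C.1) also gives $\int_{t_0}^\zeta u\,t^{-1/5}m\,dt=o(1)$.

We claim that the exceptional rate is at most
$$C\big(t^{-9/8}+t^{-1/5}m+(\epsilon_1+\epsilon_3)W'(t)\big).\tag{C.3}$$
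Groups of cost above 1 cost at least $5/4$, and contribute the first term. Consider a mixed group of cost in $(0,1]$. Any sample in it that uses no source side arm either follows a pattern, or keeps to its line apart from at most one detour. For state 2, the group is therefore a pattern event. For state $s\in\{1,3\}$ there are three cases.

1. Some success ends at a node other than the shared node. Following spare nodes all the way from a source would cost $(D-1)/4>1$. So this sample uses a unit arm at $(D-1,2)$, or the detour at $(D-2,2)$ followed by a side arm. Either is a pattern of cost 1, so the sample reached line 2 through a source side arm. This contributes the third term.
2. A success ends at the shared node, and some sample uses a source side arm or outputs a symbol other than $s$ at the shared node. The probability contains a factor at most $\rho_s\epsilon_s$ or $\rho_s(1-\rho_s)$, both bounded by $m$. It also contains the probability of an inner side arm. This contributes the second term.
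3. Neither of the above holds. A failing sample must then follow a pattern, and all the others succeed at cost zero. This is a pattern event.

This proves (C.3).

**Step 3: the inner nodes.** Since $\rho_1+\rho_3\ge9/10$, pattern event $b$ has rate $k_b(t)e^{-y_b}/t$ with $k_b\in[c,C]$. It changes $w$ by $\omega_{G-1}z_b+O(t^{-1/5})$. An end event changes $w$ by $O(t^{-1/5})$. The drift of $|w|^2+W$ is thus at most
$$\frac1t\sum_{b\in\mathcal B'}\Big[k_be^{-y_b}(2\omega_{G-1}y_b+C)+e^{-y_b}-2\lambda_by_b\Big]+Cu\,t^{-1/5}m.$$
Each bracket is bounded above, uniformly in $y_b\in\mathbb R$ and $k_b\in[c,C]$. By optional stopping, for $U\ge\log t_0$,
$$\mathbb P\Big(\sup_{t\le\zeta\wedge e^U}(|w|^2+W)\ge x\Big)\le CU/x.$$
Take $x=(U/2)^{1.1}$ and sum over $U=2^k\log t_0$, $k\ge1$. With probability $1-o(1)$,
$$|w|^2+W\le u^{1.1}\qquad\text{for all }t\le\zeta.\tag{C.4}$$

**Step 4: the processes $h_j$.** Let $\iota_j$ be the jump rate of $h_j$. Then $\iota_s\asymp\rho_s\epsilon_s$ for $s=1,3$, and $\iota_2\asymp\rho_2$. With (C.2),
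$$c\rho_1\rho_3/h_j\le\iota_j\le C/h_j,\qquad m\le\rho_1\rho_3+C\sum_j\iota_j.$$
Hence $\mathbb Eh_j(t\wedge\zeta)\le Ct$. The values of $h_j$ grow geometrically, so it has made at most $C\log h_j$ jumps. Jensen's inequality and a geometric sum give, respectively,
$$\mathbb E\int_{t_0}^{\zeta\wedge e^U}\iota_j\le CU,\qquad\mathbb E\int_{t_0}^\zeta\iota_j^2\le C\,\mathbb E\int_{t_0}^\zeta\frac{\iota_j}{h_j}\le\frac C{h_j(t_0)}=o(1).\tag{C.5}$$

Write $C_*$ for finite random constants. Almost surely, before $\zeta$,
$$h_j\le C_*t^{1.01},\qquad1/h_j\le C_*(1+K)^{-0.9}.\tag{C.6}$$
The first bound follows from Markov's inequality at dyadic times and the Borel–Cantelli lemma. For the second, the integral of $\iota_j$ over the $k$-th interval between jumps is stochastically dominated by a unit exponential variable. It is therefore at most $C_*k$. Over this interval $K$ increases by at most $C_*kh_j$. Summing gives $K\le C_*h_j\log h_j$, which implies the bound.

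**Step 5: the shared node.** Put $f=t^{-1/5}m+\sum_j\iota_j^2$, so that $\mathbb E\int_{t_0}^\zeta f=o(1)$.

Pattern events in which the shared node outputs $s\in\{1,3\}$ have rate at most $Ct^{-1/5}\rho_s$, and change $\xi$ by at most $C(1-\rho_s)$. Their expected variation per unit time is at most $Cf$. An end event changes $\xi_2+\Sigma$ only if a source side arm is used, and then by at most $C\rho_2$. Since $\rho_2(\iota_1+\iota_3)\le Cf$, the expected total variation of $\xi_2+\Sigma$ is $o(1)$.

Next let $Y=\xi_1-\xi_3$. We separate the end events into three classes.

1. *All samples reach the shared node, and none outputs 2.* Suppose $j$ of them output 1. Then $Y$ changes by $2\omega_j$ for state 1, and by $-2\omega_{G-j}=-2\omega_j$ for state 3. The two rates differ only through the factors $(1-\epsilon_s)^G$. These jumps have drift $O((\epsilon_1+\epsilon_3)\rho_1\rho_3)$. Their compensated sum is a martingale $M$ with $d\langle M\rangle\asymp dK$.
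2. *All samples reach the shared node, and all failures output 2.* Here $|\Delta Y|=\Delta\Sigma$. The sum $P$ of these jumps has total variation at most $\Sigma$.
3. *All other end events.* Those with both outputs 1 and 3 have rate at most $C(\epsilon_1+\epsilon_3+\rho_2)\rho_1\rho_3$. The rest use a source side arm. They either include output 2 at the shared node, at rate at most $C\rho_s\epsilon_s\rho_2$, or change $Y$ by at most $C(1-\rho_s)$, at rate at most $C\rho_s\epsilon_s$.

Collect the third class, the pattern events and the drift of the first class into a process $Q$. Then
$$Y=Y(t_0)+M+P+Q,\tag{C.7}$$
where $Q$ has bounded jumps, and its total variation has compensator at most
$$C\int\Big(\rho_1\rho_3\sum_jh_j^{-1}+f\Big)dt.\tag{C.8}$$
By Step 4, the expected variation of $P+Q$ up to time $\zeta\wedge e^U$ is at most $CU$.

Let $\varphi$ be smooth and compactly supported, with $\varphi(y)=y^2$ on $[-2,2]$. Apply Dynkin's formula to $U\varphi(Y/U)$, which is bounded by $CU$ and is $C$-Lipschitz in $Y$. When $|Y|\le U$, the second-order contribution of the first class is at least $c\rho_1\rho_3/U$. When $|Y|>U$, we have $\rho_1\rho_3\le e^{-U}$, so such times contribute at most 1 to $K(\zeta\wedge e^U)$. It follows that
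$$\mathbb EK(\zeta\wedge e^U)\le CU^2,\qquad\mathbb E\int_{t_0}^{\zeta\wedge e^U}m\le CU^2.$$

By Markov's inequality at $U=2^k\log t_0$, the third condition in (C.1) causes the stop with probability $o(1)$. The same holds for the first by (C.4), and for the second by the variation bound on $\xi_2+\Sigma$. For large $t_0$, therefore, $\zeta=\infty$ and (C.4) both hold with probability at least $1/2$.

**Step 6: conclusion.** Work on this event. The strong law for martingales gives $|M|\le C_*(1+K)^{0.6}$. An increasing process with bounded jumps is almost surely at most $C_*$ times one plus its compensator. So (C.6) and (C.8) give $|Q|\le C_*(1+K)^{0.1}$. Also, $|P|\le\frac23\log h_2\le0.68u$ for large $t$.

Suppose $K(t)\le u^{3/2}$ at some large time $t$. By (C.7), $|Y|\le0.7u$ on all of $[t_0,t]$. Then $\rho_1\rho_3\ge ct^{-0.7}$ on this interval, so $K(t)\ge ct^{0.3}$, a contradiction. Thus $K(t)>u^{3/2}$ for all large $t$, and (C.2) and (C.6) give
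$$\epsilon_1+\epsilon_3+\rho_2\le C_*u^{-1.35}.$$

Since $W\le u^{1.1}$, summing over dyadic ranges of $u$ shows that $\int(\epsilon_1+\epsilon_3)\,dW<\infty$. The other terms of (C.3) are integrable by (C.1). The exceptional rate is therefore integrable.

Finally, the probabilities of all inner and source side arms tend to zero, and so does $\rho_2$. Hence $J_t-\frac13(1+\rho_1+\rho_3)\to0$ and $J_t\to2/3$. Identity (A.1) and Step 1 complete the proof. ∎
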